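# Assembling Representative Data from Unknown Sources: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex hull feasibility sampling decides whether unknown data sources can be mixed to match target group proportions. We study the task this test is meant to serve, which is to collect the representative data set. There are $k$ sources, every record drawn is kept, and the groups may be rare and may overlap, forming any class of VC dimension $d$. An independent sample from the target population gets every group right up to a constant factor once the group's expected count is about $d$. We prove that with unknown sources this threshold is $dk^{1/3}$, up to logarithmic factors, for all $d\ge k$. One policy attains it at all group sizes at once, and no policy does better. The factor $k^{1/3}$ comes from having to avoid over-representation. If groups only have minimum quotas, the threshold falls to $d+k$, again up to logarithmic factors.

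## 1 Introduction

A curator who wants a representative data set can seldom ask for a member of a particular group. The curator chooses a source, such as a school, a clinic or an advertising channel, and receives whoever that source supplies. Niss, Sun and Tewari (2022) ask whether sources of unknown composition can be mixed to give prescribed proportions. They answer by adaptively testing whether the target lies in the convex hull of the source means. After a positive answer, the data still have to be collected.

Consider a trial that recruits through $k$ clinics. Its cohort should reflect the population in groups defined jointly by age, income, ancestry and region. These groups overlap, there are very many of them, and the ones of most concern are small. An error of one percentage point says little about a group whose share is a tenth of a percent. Moreover, a person who has been enrolled stays enrolled. The records from which the curator learns about the clinics are therefore part of the cohort that must be representative.

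The natural benchmark is an independent sample from the target population. For groups of VC dimension $d$, such a sample is accurate for every group whose expected count is at least about $d$. Learning each source separately would put $dk$ in place of $d$. Results on learning from several distributions suggest that $d+k$ might be enough. We show that the answer lies strictly between the two.

**Contributions** We determine this threshold, up to logarithmic factors, when $d\ge k$.

- No policy keeps all groups within a factor of two of their targets until the target counts are of order $dk^{1/3}$ (Theorem 1).
- One policy satisfies the same uniform Bernstein-type bound as an independent sample, with $d$ replaced by $(d+k)k^{1/3}$ (Theorem 2).
- If only under-representation must be avoided, $d+k$ suffices, with one optimization over the groups per round (Theorem 3). The same holds for two-sided additive error (Corollary 4).

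### 1.1 Related Work

#### 1.1.1 Fair Sampling

Niss et al. (2022) prove bounds for two groups and simulate policies for three. Nargesian et al. (2021) collect prescribed counts from finitely many groups and discard the excess. Borza et al. (2024) recruit from unknown sites so that the final data set is close to a target vector. Harding et al. (2026) allocate a budget across sources whose group proportions are known. Our guarantees concern the whole collected data set, hold for infinite classes of groups, and scale with the size of each group.

#### 1.1.2 Bandit Exploration with Constraints

Qiao and Tewari (2023) give an asymptotically optimal convex hull test in one dimension, and Gangrade et al. (2024) test the feasibility of linear programs. Neither requires the samples drawn to satisfy the constraints. Bandits with convex knapsacks do impose this requirement. For a finite class $\mathcal G$, confidence-region methods give bounds in $k\log|\mathcal G|$ (Agrawal and Devanur, 2014). Primal-dual methods let a bandit algorithm play against an online learner over the constraints (Immorlica et al., 2019). We follow the second template, but a VC class need not admit an online learner.

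#### 1.1.3 Learning from Several Distributions

Multi-distribution learning seeks one predictor that is good on $k$ distributions (Haghtalab et al., 2022). Zhang et al. (2024) show that $\tilde O((d+k)/\epsilon^2)$ samples suffice; see also Peng (2024). These are the closest results to ours. Their accuracy is additive, and their samples need not be representative. Awasthi et al. (2023) show that the product $dk$ is unavoidable for an online learner when sources are presented in an arbitrary order. Theorem 1 shows that a polynomial factor remains in our problem even though the curator chooses the order.

Several of our tools have precedents. We test by betting (Shafer and Vovk, 2019), and our sampler is an unnormalized form of the log-barrier bandit algorithm (Foster et al., 2016). Experts that rebuild a hypothesis from a short description go back to Ben-David et al. (2009). Blanchard (2025) builds covers from past data, and our use of held-out records resembles random playout (Rakhlin et al., 2012). Section 4 combines Exp3.P (Auer et al., 2002) with sample caps like those of Zhang et al. (2024). The lower bound draws on ramp secret sharing (Blakley and Meadows, 1984) and online packing and covering (Azar et al., 2013). Haghtalab et al. (2025) also use linear algebra over a finite field to hide sources.

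## 2 General Problem Definition

There are $k$ unknown distributions $P_1,\dots,P_k$ on a space of records. We are given a class $\mathcal G$ of sets of records, called *groups*, with VC dimension at most $d$, where $d\ge1$. Each group has a known target share $x(g)\in[0,1]$. To avoid questions of measurability we take $\mathcal G$ to be countable, with a fixed enumeration.

**Notation:** For $w$ in the simplex $\Delta^{k-1}$, let $P_w=\sum_iw_iP_i$. We write $Pf$ for the mean of $f$ under $P$. The data set has $T$ records, of which $N(g)$ lie in $g$. For a confidence parameter $\delta\in(0,1)$, let $L=\ln(4T/\delta)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Feasibility and Representativeness

**Definition 2.1 (Feasible Case).** The sources are $(x,\epsilon)$-feasible if some $w^*\in\Delta^{k-1}$ has $|P_{w^*}(g)-x(g)|\le\epsilon$ for all $g\in\mathcal G$.

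This is convex hull feasibility, in the supremum norm, for the vectors $\mu_i=(P_i(g))_{g\in\mathcal G}$.

**Definition 2.2 (Representative Data).** A data set is $D$-representative if
$$|N(g)-Tx(g)|\le\sqrt{D\,Tx(g)}+D\qquad\text{for all }g\in\mathcal G .$$

In such a data set, for $\epsilon\le1$, every group with $Tx(g)\ge4D/\epsilon^2$ is within a factor $1\pm\epsilon$ of its target. With probability $1-\delta$, an independent sample from a population with shares $x$ is $CdL$-representative. This is the classical relative deviation bound; see Li et al. (2001), or Lemma 1 below with $k=1$.

### 2.2 Sampling Policy

A policy knows $\mathcal G$, $x$ and $T$. It chooses a source using the past and its own randomness, receives an independent record from that source, and repeats this $T$ times. All $T$ records form the data set.

**Definition 2.3 (Sound Policy).** A policy is $(D,\delta)$-sound if, on every $(x,1/T)$-feasible instance, its data set is $D$-representative with probability at least $1-\delta$.

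We seek the smallest $D$ for which a sound policy exists.

## 3 Representative Sampling

### 3.1 Sample Complexity Lower Bound

**Theorem 1 (Lower Bound).** There is an absolute constant $k_0$ with the following property. Let $d\ge30$, $k\ge k_0$, $T\ge dk^{2/3}$ and $\epsilon>0$. There are a class $\mathcal G$ of VC dimension at most $d$ and an integer
$$Q\ge c\,d\,k^{1/3}$$
such that, with $x(g)=Q/T$ for all $g$, every policy has an $(x,\epsilon)$-feasible instance on which
$$\Pr\big(Q/2\le N(g)\le2Q\ \text{ for all }g\in\mathcal G\big)\le1/4 .$$
In particular, taking $\epsilon\le1/T$, no policy for this class is $(Q/8,1/2)$-sound.

The instance is a chain of about $k^{1/3}$ stages. Each stage has two useful sources hidden among many decoys. About $d$ records from this pair are needed to locate the next pair. Those records also reveal, too late, that one of the two sources supplies a group that is common to all the stages. A policy that stops early leaves some group nearly empty. A policy that finishes puts about $d$ records per stage into the common group. The proof is in Appendix A.1.

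### 3.2 Sampling Policy

Our policy has two parts. *Auditors* bet that particular groups will be over- or under-represented. A *sampler* chooses sources so that the auditors cannot become rich.

**Notation:** Let $R=\lceil k^{1/3}\rceil$, $\ell=\lceil\log_2(T+1)\rceil$ and $\Lambda=C_1(d+k)RL^4$. Here and below, $C_0$ and $C_1$ are large absolute constants. Let $\mathcal G_q=\{g:\lfloor Tx(g)\rfloor=q\}$.

We number the records of each source $1,2,\dots$ and let $n_i$ be the number of the *next* record of source $i$. The *training set* at a given moment contains, for each $i$, the odd-numbered records whose number is below $2^{\lfloor\log_2n_i\rfloor}$. The *trace* of a group on a set of records is the subset of them that it contains.

#### 3.2.1 Auditors

There is one auditor for each choice of the following data.

1. An integer $q\in\{0,\dots,T\}$ and a sign $\sigma\in\{-1,1\}$.
2. A partition of the draws $1,\dots,T$ into at most $C_0RL$ intervals, called *phases*, and a grouping of consecutive phases into *epochs*.
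3. A set $S_r\subseteq[k]$ for each phase $r$, with no source in more than $\ell$ of these sets.
4. For each phase, an index at most $(T+1)^d$. It selects one trace of $\mathcal G_q$ on the training set at the start of that phase.

By Sauer's lemma, every trace can be selected. The number of auditors is at most $\exp(C(d+k)RL^2)$.

Fix an auditor and one of its epochs, and number the phases of the epoch $1,2,\dots$. Let $V_r$ be the set of groups in $\mathcal G_q$ with the trace selected for phase $r$. Let $h_0$ be the first member of $V_1$, and let $u_i$ be the value of $n_i$ at the start of the epoch.

From the even-numbered records of source $i$ collected before the epoch, form $\ell$ consecutive blocks of $a_i=\lfloor(u_i-1)/(2\ell)\rfloor$ records each. Every phase $r$ with $i\in S_r$ receives the next unused block. Let $X_r$ be the records given to phase $r$, and let $X_{>r}$ be those given to later phases of the epoch. Records are always counted with multiplicity. In phase $r$ the auditor uses the first group satisfying
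$$h_r\in\operatorname*{argmax}_{h\in V_r}\ \big|(h\,\triangle\,h_0)\cap X_{>r}\big| .\tag{3.1}$$

The maximum is deliberate. A group consistent with the training set can disagree with $h_0$ only so much. Rule (3.1) spends that disagreement on records reserved for later phases, which leaves little for the present one.

The auditor starts with wealth 1. When a record $z$ arrives, its wealth is multiplied by one plus the bet
$$\sigma\,\eta_q\big(\mathbf 1\{z\in h_r\}-x(h_r)\big),\qquad \eta_q=\tfrac14\sqrt{\Lambda/(\Lambda+q)} .$$
If $h_r$ is undefined because an index selects no trace, the bet is zero.

Let $\mathcal W$ equal $1/2$ plus half the average wealth of the auditors. The next record multiplies $\mathcal W$ by $1+f(z)$. Here $f$ is a convex combination of the bets and zero, and it is known before the record is drawn.

#### 3.2.2 Inverse Wealth Sampling

The sampler keeps an account $y_i$ of the auditors' winnings on source $i$, and draws from that source at a rate proportional to $1/y_i$. It runs on an internal clock whose idle ticks cost no samples. Clock epoch $e=0,1,\dots$ consists of $R$ *windows* of $2^e$ ticks each.

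> **Algorithm 1: Inverse Wealth Sampling**
>
> Set $y_i=1$ for all $i$. At each tick, until $T$ records are collected:
>
> 1. Let $u_i$ and $v_i$ be the values of $n_i$ at the start of the current clock epoch and the current window. Set
> $$c_i=\max(Ru_i,\,2v_i),\qquad b_i=\min(1,R^2/n_i)\,\mathbf 1\{n_i\ge c_i\}.$$
> 2. Choose source $i$ with probability $1/(kTy_i)$. With the remaining probability, do nothing.
> 3. If source $i$ is chosen, draw $z$ from it. Using the values from before the draw, set
> $$y_i\leftarrow y_i\Big(1+f(z)+\frac{b_i-4/n_i}{16}-\frac1T\Big)+\frac1T .$$

For $T\ge4$ the factor in parentheses is at least $1/4$. Hence $y_i\ge1/T$, and step 2 is well defined. The penalty $b_i$ slows a source whose count grows abruptly. The bonus $4/n_i$ encourages exploration and pays in advance for later penalties.

### 3.3 Sample Complexity Upper Bound

**Theorem 2 (Inverse Wealth Complexity).** For every class of VC dimension at most $d$, every $x$, every $T\ge4$ and every $\delta\in(0,1)$, Algorithm 1 is $(D,\delta)$-sound with
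$$D=C\,(d+k)\,k^{1/3}\,\ln^4(4T/\delta).$$

For $d\ge k\ge k_0$ and $T\ge dk^{2/3}$, Theorems 1 and 2 show that the best possible $D$ is $dk^{1/3}$ up to the logarithmic factor.

The exponent balances three costs that an auditor pays to follow a fixed group. Refreshing its trace in each window costs about $dR$. A source may grow by a factor $R$ within one window, and rule (3.1) limits the resulting errors to about $dR$ in total. Any larger burst forces an extra refresh, but it uses $R^2$ of a penalty budget of about $k$. The sum $dR+dR+dk/R^2$ is smallest when $R$ is of order $k^{1/3}$. The proof is in Appendix A.2.

The run also tests feasibility, since the curator can check Definition 2.2 on the collected data. If the check fails, the curator reports that the sources are infeasible. On a feasible instance this happens with probability at most $\delta$.

## 4 Minimum Quota Sampling

Often it is enough that no group be under-represented. In this section $x(g)\ge p>0$ is a minimum share, and we assume that some $w^*$ satisfies
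$$P_{w^*}(g)\ge x(g)\qquad\text{for all }g\in\mathcal G.\tag{4.1}$$
Extra records can no longer overfill a group. The policy can therefore make up for its uncertainty about a source by drawing a little more from it.

### 4.1 Sampling Policy

**Notation:** Let $\eta=L/(\epsilon T)$ and $\lambda=\epsilon T/(16L^2)$. Each source has a real allotment $U_i$. Whenever $U_i$ rises, the policy draws from source $i$ until it holds $\nu_i=\lceil U_i\rceil$ of its records. Their empirical distribution is $\hat P_i$. The policy stops as soon as it holds $T$ records in total.

> **Algorithm 2: Capped Quota Sampling**
>
> Set $W_i=1$, $m_i=1/k$ and $U_i=0$. In rounds $t=1,2,\dots$:
>
> 1. While some $i$ has $W_i>m_i\sum_jW_j$, halve $W_i$ and double $m_i$.
> 2. For each $i$, set $U_i\leftarrow\max(U_i,\lambda m_i)$.
> 3. Set $w_i=(1-\epsilon)W_i/\sum_jW_j+\epsilon/k$ and $\theta_i=\lambda w_i/\nu_i$.
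> 4. Find $g_t$ minimizing $\sum_iw_i(1+\theta_i)\hat P_i(g)/x(g)$ to within $\epsilon$.
> 5. Draw $I\sim w$ and increase $U_I$ by $1+3\theta_I$. Let $z$ be the first new record, and set $r_t=\mathbf 1\{z\in g_t\}/x(g_t)$.
> 6. For each $i$, multiply $W_i$ by $\exp(\eta\hat r_{t,i})$, where $\hat r_{t,i}=(r_t\mathbf 1\{I=i\}+\epsilon/k)/w_i$.

### 4.2 Sample Complexity Upper Bounds

**Theorem 3 (Quota Complexity).** Assume (4.1), and let $0<\epsilon\le1/2$ and $T\ge C(d+k)L^3/(p\epsilon^2)$. Run Algorithm 2 with $c\epsilon$ in place of $\epsilon$. With probability at least $1-\delta$,
$$N(g)\ge(1-\epsilon)\,Tx(g)\qquad\text{for all }g\in\mathcal G .$$

**Corollary 4 (Additive Error).** Let the targets be arbitrary and the sources $(x,0)$-feasible. If $T\ge C(d+k)L^3/\epsilon^2$, there is a policy that achieves $\sup_g|N(g)/T-x(g)|\le\epsilon$ with probability at least $1-\delta$.

Proofs are in Appendix A.3.

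## 5 Summary and Discussion

When the target lies in the convex hull of the sources, a representative data set can be assembled without discarding any record. Minimum quotas and additive accuracy cost $d+k$, up to logarithmic factors. Keeping rare groups from being either too small or too large costs $dk^{1/3}$ when $d\ge k$, and this cannot be improved.

The work has limitations. For $d<k$, the upper bound of Theorem 2 contains a term $k^{4/3}$ that we have not shown to be necessary. Algorithm 1 maintains exponentially many auditors, so it settles the sample complexity only. Finally, the class in Theorem 1 is algebraic. We do not know whether the factor $k^{1/3}$ is needed for geometric classes such as halfspaces.

## Appendix A Proofs

### A.1 Lower Bound

*Proof of Theorem 1.* Set
$$n=\lfloor d/30\rfloor,\qquad J=\lfloor(k/80)^{1/3}\rfloor,\qquad M=10J(J+1),\qquad Q=\lfloor Jn/17\rfloor,$$
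and take $k_0$ large enough that $J\ge200$. Then $Q\ge cdk^{1/3}$, $(J+1)Q\le T$ and $2(J+1)M<k$. Choose an integer $A\ge\max(Jn/\epsilon,100T^2)$. Then choose a sufficiently large finite field $\mathbb F$ of characteristic two, with $|\mathbb F|\ge100T$.

**Step 1: linear forms.** A *key* is $\kappa=(\kappa_1,\dots,\kappa_J)$ with blocks $\kappa_s\in\mathbb F^n$. A *row of depth $s$* is a linear form in $\kappa_1,\dots,\kappa_s$. Rows of depth 0 are zero.

For each stage $s\in[J+1]$ and address $a\in[A]$, fix $J$ *tag rows* of depth $s-1$. If $s\le J$, also fix one *check row* of depth $s$. For each $s\le J$, fix one more row $\rho_s$ of depth $s$. Define the bit $\beta_s(\kappa)=\chi(\rho_s(\kappa))$, where $\chi:\mathbb F\to\{0,1\}$ takes each value equally often.

We choose the coefficients so that every minor of their matrix is nonzero unless the pattern of zeros forces it to vanish. The Schwartz–Zippel lemma allows this when $\mathbb F$ is large. Ranks are then sizes of maximum matchings, and Hall's theorem gives two facts.

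- **(F1)** Suppose a set of rows of depth at least $s$ has at most $(t-s+1)n$ rows of depth at most $t$, for each $t\in[s,J]$. Then these rows are independent as forms in $\kappa_s,\dots,\kappa_J$.
- **(F2)** Suppose a set of rows of depth below $s$ has at least $(s-t)n$ rows of depth at least $t$, for each $t\in[1,s-1]$. Then their values determine $\kappa_1,\dots,\kappa_{s-1}$.

**Step 2: groups and sources.** A record is either a null record, which lies in no group, or a tuple
$$(s,\beta,a,u,v)\in[J+1]\times\{0,1\}\times[A]\times\mathbb F^J\times\mathbb F.$$
It is *valid* for $\kappa$ if $u$ lists the values at $\kappa$ of the tag rows of $(s,a)$. It *passes* for $\kappa$ if $s\le J$ and $v$ is the value of the check row. The class $\mathcal G$ consists of three families:

- $g_\kappa$, the valid records that do not pass;
- $g_\kappa^+$, which is $g_\kappa$ together with the valid records having $s\le J$ and $\beta\ne\beta_s(\kappa)$;
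- for each $s$, the set of all records of stage $s$.

Draw a uniform key $\kappa^*$. For each pair $(s,\beta)$ create a *column* of $M$ sources, and independently make a uniformly chosen one of them *true*. Each source in the column outputs $(s,\beta,a,u,v)$ with $a$ uniform. The true source fills in $u$ and $v$ with the row values at $\kappa^*$, except that $v$ is uniform when $s=J+1$. The others are *decoys* and draw $u$ and $v$ uniformly. All sources outside the columns output the null record.

Let $w^*$ put weight $Q/T$ on the true source of column $(s,\beta_s(\kappa^*))$ for each $s\le J$, and on that of column $(J+1,0)$. Put the remaining weight on a null source. The stage groups, $g_{\kappa^*}$ and $g^+_{\kappa^*}$ then have measure exactly $Q/T$.

Now let $\kappa$ first differ from $\kappa^*$ in block $s$. By (F2), fewer than $Jn$ rows of any given depth $t\ge s$ vanish on $\kappa-\kappa^*$. The sources used by $w^*$ therefore behave as follows.

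- Before stage $s$, their records lie in neither $g_\kappa$ nor $g_\kappa^+$.
- At stage $s$, their records lie in both, except with probability at most $Jn/A$.
- After stage $s$, their records are valid for $\kappa$ with probability at most $Jn/A$.

So every instance is $(x,\epsilon)$-feasible.

**Step 3: VC dimension.** Let a set be shattered by $\{g_\kappa\}$ or by $\{g^+_\kappa\}$. All its records are valid for some key $\kappa^\circ$, so records sharing $(s,\beta,a)$ differ only in $v$. There cannot be three such records. A group containing the first would find the other two valid, and could omit at most one of them. We may therefore keep at least a quarter of the records and assume their pairs $(s,a)$ are distinct.

Let $m_s$ count the remaining records of stage at most $s$, and choose $s\in[J+1]$ to maximize $Jm_s-sn$. Then at most $n$ records have stage above $s$. Also $J(m_s-m_t)\ge(s-t)n$ for all $t<s$.

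Among the records of stage at most $s$, let $E$ consist of $n$ with the highest stages, or all of them if there are fewer. The tag rows of $E$ satisfy (F2). Thus every group in the family that contains $E$ has a key agreeing with $\kappa^\circ$ before block $s$. This fixes the membership of all records of stage below $s$, so there are none outside $E$.

A stage-$s$ record can be omitted by such a group only by passing. By (F1), $n$ passing records determine $\kappa_s$, and hence the membership of every other stage-$s$ record. So at most $n$ stage-$s$ records lie outside $E$.

Each of the two families thus has VC dimension at most $4\cdot3n$. The stage groups have VC dimension 1. A union of classes of dimensions $d_1$ and $d_2$ has dimension at most $d_1+d_2+1$. So $\mathcal G$ has dimension at most $24n+3\le d$.

**Step 4: a helper.** We draw addresses without replacement, which changes any probability by at most $T^2/A\le0.01$. We also stop the run if the policy asks for more than $2Q$ records of one stage, since it has then failed.

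A helper maintains a *frontier* $s$, initially 1. The policy is told $\kappa^*_1,\dots,\kappa^*_{s-1}$ and the true sources of stages at most $s$. A row is *exposed* if its value appears in a record from a true source.

After each request, and before delivering the record, the helper counts the exposed rows, including those of the pending record. Suppose that for some $t\in[s,J]$ at least $(t-s+1)n$ of them have depth in $[s,t]$. The helper then takes the largest such $t$ and moves the frontier to $t+1$. We call this a *disclosure*. Since $t$ is largest, the current frontier $s$ always satisfies
$$\#\{\text{exposed rows of depth in }[s,t]\}<(t-s+1)n\qquad\text{for all }t\in[s,J].\tag{A.1}$$

Condition on the positions of the true sources and on everything the policy has seen. Then $\kappa^*$ is uniform among the keys that agree with the disclosed blocks and the delivered rows. Together, (A.1) and (F1) have three consequences.

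1. Newly exposed rows of depth at least $s$ take independent uniform values. In particular, a record from a true source of stage above $s$ has the law of a decoy record.
2. The bit $\beta_s(\kappa^*)$ is uniform, because the strict inequality leaves room for the row $\rho_s$.
3. At a disclosure up to $t$, the exposed rows of depth above $t$ put no constraint on the blocks being disclosed.

**Step 5: blind draws are rare.** Call a request *blind* if it goes to a true source whose stage is above the frontier at the time of the request. Fix a column of stage $s'\ge2$, and condition on the true sources in the other columns. Compare the real run with a run in which this column contains only decoys, stopped when its frontier reaches or passes $s'$.

The rows of this column have depth at least $s'-1$. They play no part in disclosures that leave the frontier below $s'$, and removing them cannot cause a disclosure. By consequences 1 and 3, the two runs can be coupled to agree up to and including the request at which the real frontier reaches or passes $s'$.

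The second run is independent of the position of the true source, and it makes at most $2Q$ requests to the column. The column therefore receives at most $2Q/M$ blind requests in expectation. Summing over the $2J$ columns gives at most $4JQ/M\le n/40$. With probability at least $0.9$, there are at most $n/4$ blind requests.

**Step 6: conclusion.** With probability at least $0.99$, no decoy record is valid for $\kappa^*$. Assume this and the event of Step 5.

Suppose the frontier never reaches $J+1$. The only records in $g_{\kappa^*}$ come from true sources of stage $J+1$, and all of these were blind. So $N(g_{\kappa^*})\le n/4<Q/2$.

Suppose instead that it does. For a disclosure made from frontier $s$, let $Y_s$ count the requests so far to the two true sources of stage $s$. By (A.1), $Y_s\le n$. Each row counted in this disclosure is either the check row of one of those records or a row of a blind record. Different disclosures count disjoint ranges of depths, and a record has at most $J+1$ rows. Summing over disclosures,
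$$\sum_sY_s\ge Jn-(J+1)n/4\ge Jn/2 .$$

Let $Y'_s$ count those of the $Y_s$ records with $\beta\ne\beta_s(\kappa^*)$. They all lie in $g^+_{\kappa^*}$. By consequence 2, the variables $Y_s'-Y_s/2$ are martingale differences in the unconditioned run. There are at most $J$ of them, each bounded by $n/2$. By Chebyshev's inequality, their sum is below $-Jn/8$ with probability at most $16/J\le0.08$. Otherwise $N(g^+_{\kappa^*})\ge Jn/8>2Q$.

The exceptional probabilities add up to at most $0.01+0.1+0.01+0.08<1/4$. Averaging gives a fixed instance with the stated property. ∎

### A.2 Upper Bound for Representative Sampling

We may assume $T\ge k$, since otherwise $D\ge T$ and there is nothing to prove. We view each source as a stack of $T$ independent records, revealed in order.

**Lemma 1.** Let a countable class $\mathcal A$ have at most $(m+1)^{2d}$ traces on any $m$ points. Let $N_i(A,m)$ count the first $m$ records of source $i$ that lie in $A$. With probability at least $1-\delta/8$, for all $A\in\mathcal A$ and all $m_1,\dots,m_k\in\{0,\dots,T\}$,
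$$\sum_i\Big(\sqrt{N_i(A,m_i)}-\sqrt{m_iP_i(A)}\Big)^2\le H:=C(d+k)L .$$

*Proof.* Fix the $m_i$, and let $N_i'$ be the counts in an independent copy of the stacks. For fixed $A$ we have $\mathbb E(\sqrt{N_i'}-\sqrt{m_iP_i(A)})^2\le1$, because the variance of $N'_i$ is at most its mean. So the sum for the copy is at most $2k$ with probability at least $1/2$.

By the triangle inequality, the probability that the sum in the lemma exceeds $(u+\sqrt{2k})^2$ for some $A$ is at most twice the probability that $\sum_i(\sqrt{N_i}-\sqrt{N_i'})^2>u^2$ for some $A$.

Condition on all records, and swap each with its copy independently with probability $1/2$. The variables $\xi_i=(N_i-N_i')/\sqrt{N_i+N_i'}$, with $0/0=0$, are independent and 1-sub-Gaussian. Hence $\mathbb Ee^{\xi_i^2/4}\le\sqrt2$. Also $(\sqrt{N_i}-\sqrt{N_i'})^2\le\xi_i^2$. A union bound over traces and over the $m_i$ bounds the failure probability by
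$$2(T+1)^k(2kT+1)^{2d}\,2^{k/2}e^{-u^2/4}.$$
This is at most $\delta/8$ for $u^2=C(d+k)L$. ∎

We use the lemma through the inequality
$$a\le(1+\theta)b+\tfrac2\theta\big(\sqrt a-\sqrt b\big)^2\qquad(a,b\ge0,\ 0<\theta\le1).\tag{A.2}$$

Let $B$ be the sum, over all draws, of the penalty $b_i$ of the source drawn.

**Lemma 2.** With probability at least $1-\delta/4$, Algorithm 1 ends within $CL$ clock epochs, with $\ln\mathcal W\le CkL$ and $B\le CkL$. These constants do not depend on $C_0$ or $C_1$.

*Proof.* Define the credit $K_i=2R+\sum(4/n_i-b_i)$, where the sum runs over the ticks so far. We first show that $K_i\ge0$.

Fix clock epoch $e$. If $b_i>0$ at some tick of a window, then $c_i$ is at least twice as large in all later windows of the epoch. So in the $j$th such window, $j=0,1,\dots$, we have $c_i\ge2^jRu_i$ and $b_i\le R/(2^ju_i)$. The values $b_i$ over the epoch sum to at most $2^{e+1}R/u_i$. For $e=0$ this is $2R$. For $e\ge1$, the previous epoch had $2^{e-1}R$ ticks with $n_i\le u_i$, and its terms $4/n_i$ cover the sum.

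Let $\bar w_i=(1-1/T)w_i^*+1/(kT)$. We have $|f|\le1/4$, and feasibility gives $|P_{w^*}f|\le1/(4T)$. So $P_{\bar w}f\le1/T$. With $t$ the number of records so far, put
$$Z=\sum_i\bar w_i\Big(y_i+\frac{K_i}{16kT}\Big)+1-\frac tT\ \ge0 .$$
In one tick, the expected change in $y_i$ is
$$\frac1{kT}\Big(P_if+\frac{b_i-4/n_i}{16}-\frac1T\Big)+\frac{\Pr(i\text{ is chosen})}{T}.$$
The change in $K_i$ cancels the term in $b_i-4/n_i$, and the change in $t$ covers the last term. So $Z$ is a supermartingale, and it starts at a value of at most 3.

By Ville's maximal inequality, $Z\le24/\delta$ at all times with probability at least $1-\delta/8$. In that case $y_i\le24kT/\delta$ for every $i$.

The product $\prod_iy_i$ is at least the product of all the factors used in step 3. The derivative of $\ln$ on $[1/4,2]$ lies in $[1/2,4]$. So the logarithm of each factor is at least $\ln(1+f(z))+b_i/32-1/n_i-4/T$. Summing over the draws,
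$$\ln\mathcal W+B/32\le k\ln(24kT/\delta)+k(1+\ln T)+4 .$$
Since $\mathcal W\ge1/2$ and $B\ge0$, both bounds follow.

While $Z\le24/\delta$, some $y_i$ is at most $24/\delta$, so each tick yields a record with probability at least $\delta/(24kT)$. The expected number of such ticks is at most $24kT^2/\delta$. By Markov's inequality there are at most $192kT^2/\delta^2$ of them, with probability at least $1-\delta/8$. This many ticks span at most $CL$ epochs. ∎

We now divide the actual run into phases. A phase starts with every window. One also starts right after any draw that raises $n_i$ to a power of two that is at least $2\max(c_i,R^2)$. Phases without draws are dropped. Let $n_{i,r}$ be the value of $n_i$ at the start of phase $r$.

**Lemma 3.** On the event of Lemma 2 there are at most $C_0RL$ phases. If record number $n$ of source $i$ is drawn in phase $r$, then at least one of the following holds:

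(a) $n\le8n_{i,r}$;

(b) $n<4Ru_i$;

(c) the draw has penalty $b_i\ge1/4$.

*Proof.* Suppose a phase starts because $n_i$ reaches $2^j$. Records $2^{j-1},\dots,2^j-1$ of source $i$ were drawn in the current window, each with penalty at least $R^2/2^j$. They contribute at least $R^2/2$ to $B$, and no draw is counted twice. So there are at most $CRL+2B/R^2$ phases. Since $k\le R^3$, this is at most $C_0RL$ for a suitable $C_0$.

If (a) and (b) fail, then $n\ge4c_i$. Suppose also that $n\ge4R^2$. The largest power of two not exceeding $n$ is then above $2\max(c_i,R^2)$. It was reached in this window and started a phase. So $n_{i,r}>n/2$, which contradicts the failure of (a). Hence $c_i\le n<4R^2$, and (c) holds. ∎

**Lemma 4.** With probability at least $1-\delta$, the event of Lemma 2 holds together with the following. For each $g\in\mathcal G$ and each sign, some auditor with that sign and with $q=\lfloor Tx(g)\rfloor$ uses groups that disagree with $g$ on at most $C(d+k)RL^4$ of the $T$ draws.

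*Proof.* Apply Lemma 1 to the class $\{h\triangle h':h,h'\in\mathcal G\}$, once for the full stacks and once for their odd-numbered records. We take $H\ge k$. By (A.2) with $\theta=1$, for any integers $m_i\ge0$,
$$\sum_iN_i\big(h\triangle h',\min(m_i,T)\big)\le2\sum_im_iP_i(h\triangle h')+2H .\tag{A.3}$$
The training set holds at least $(n_i-1)/4$ records of source $i$. So if $h$ and $h'$ agree on it, then
$$\sum_in_iP_i(h\triangle h')\le8H+k\le9H .\tag{A.4}$$

Fix $g$. Take the auditor whose phases are those of Lemma 3, whose epochs are the nonempty clock epochs, and whose traces are those of $g$. Let its set $S_r$ contain the sources with a draw in phase $r$ that violates (a). The counter of such a source grows more than eightfold in that phase, so each source is in at most $\ell$ sets. For this auditor, $V_1\supseteq V_2\supseteq\cdots\ni g$ in every epoch.

By (A.3) and (A.4), draws of type (a) give at most $CH$ disagreements per phase. There are at most $4B$ draws of type (c). The remaining draws of phase $r$ have $i\in S_r$ and type (b). By (A.3), they give at most
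$$8R\sum_{i\in S_r}u_iP_i(h_r\triangle g)+2H$$
disagreements. There are at most $CL$ epochs, so it suffices to prove in each epoch that
$$\sum_r\sum_{i\in S_r}u_iP_i(h_r\triangle g)\le C(d+k)L^3 .\tag{A.5}$$

Let $\pi_r=\sum_{i\in S_r}a_iP_i(h_r\triangle h_0)$. We have $u_i\le2\ell(a_i+1)$, and (A.4) gives $\sum_iu_iP_i(h_0\triangle g)\le9H$. By the triangle inequality, the left side of (A.5) is at most
$$9\ell H+2k\ell^2+2\ell\sum_r\pi_r .$$
It remains to show that $\sum_r\pi_r\le C(d+k)L^2$.

*The held-out disagreements telescope.* Put
$$e_r=|(h_r\triangle h_0)\cap X_r|,\qquad \Phi_r=\max_{h\in V_r}\big|(h\triangle h_0)\cap(X_r\cup X_{>r})\big| ,$$
with $\Phi_r=0$ after the last phase. Rule (3.1) and $V_{r+1}\subseteq V_r$ give $|(h_r\triangle h_0)\cap X_{>r}|\ge\Phi_{r+1}$. Hence $e_r+\Phi_{r+1}\le\Phi_r$. All held-out records were drawn before the epoch, so (A.3) and (A.4) give
$$\sum_re_r\le\Phi_1\le20H.$$

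*They control the population disagreements.* Condition on all odd-numbered records in the stacks. A *configuration* consists of:

- $q$, the values $u_i$, and the number of phases;
- for each source, the at most $\ell$ phases whose set $S_r$ contains it;
- for each source and each power of two, the first phase, if any, at whose start its counter has reached that power;
- the trace of $g$ on all odd-numbered records.

There are at most $\exp(C(d+k)L^2)$ configurations. Each determines $h_0$, the sets $V_r$, and the positions in the stacks of the records in each $X_r$.

For a fixed configuration, $h_r$ is a function of the records in $X_{>r}$, and these are independent of $X_r$. Therefore
$$\mathbb E\big[e^{-e_r}\mid X_{>r}\big]\le e^{-(1-1/e)\pi_r}\le e^{-\pi_r/2}.$$
Integrating out $X_1,X_2,\dots$ in turn gives $\mathbb E\exp\big(\sum_r(\pi_r/2-e_r)\big)\le1$. Markov's inequality and a union bound show that, with probability at least $1-\delta/8$, every configuration satisfies
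$$\sum_r\pi_r\le2\sum_re_r+C(d+k)L^2.$$
This covers the configuration realized by every group in every epoch, which proves (A.5). The failure probabilities total at most $5\delta/8$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 4. Choose $C_1$ so that $\Lambda$ bounds both the number of disagreements there and $\ln(2\mathcal W\cdot\#\text{auditors})$. Every auditor then ends with log wealth at most $\Lambda$.

Fix $g$ and let $\Gamma=|N(g)-Tx(g)|$. Take the auditor of Lemma 4 whose sign is that of $N(g)-Tx(g)$. Each group it uses has a target within $1/T$ of $x(g)$. Its bets therefore sum to at least $\eta_q(\Gamma-\Lambda-1)$.

Since $(\mathbf 1\{z\in h\}-x(h))^2\le\mathbf 1\{z\in h\}+x(h)$, the squares of its bets sum to at most $\eta_q^2(\Gamma+\Lambda+2q+2)$. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/4$, we get
$$\eta_q(\Gamma-\Lambda-1)-\eta_q^2(\Gamma+\Lambda+2q+2)\le\Lambda .$$
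As $\eta_q\le1/4$, it follows that
$$\Gamma\le C\big(\Lambda/\eta_q+\Lambda+\eta_qq\big)\le C\big(\sqrt{\Lambda\,Tx(g)}+\Lambda\big).$$
So the data set is $C\Lambda$-representative. ∎

### A.3 Upper Bounds for Minimum Quotas

*Proof of Theorem 3.* We analyze Algorithm 2 with parameter $\epsilon$ and prove $N(g)\ge(1-C\epsilon)Tx(g)$. Rescaling $\epsilon$ gives the theorem.

Let $\tau\le T$ be the number of rounds that reach step 5. For the analysis, we complete the updates of round $\tau$ even if the budget runs out during it. Let $m$ be the final value of $\sum_im_i$, and let $G=\max_i\sum_t\hat r_{t,i}$. After step 1 we have $w_i\le m_i$, so $0<\theta_i\le1$.

*Size of the data set.* Step 2 adds at most $\lambda m$ to the allotments in total. The count $\nu_i$ increases between rounds that choose source $i$, so $\sum_t\theta_{I}\le\lambda m(1+\ln T)\le\lambda mL$. Hence
$$T\le\tau+k+4\lambda mL=\tau+k+\frac m{4\eta}.\tag{A.6}$$

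*The weights.* The assumption on $T$ gives $2\eta k/p\le\epsilon$, so $\eta\hat r_{t,i}\le1$. Also $W_i/\sum_jW_j\le w_i/(1-\epsilon)$ and $w_i\hat r_{t,i}\le2/p$. Using $e^v\le1+v+v^2$ for $v\le1$, all executions of step 6 together raise $\ln\sum_iW_i$ by at most
$$\frac{\eta}{1-\epsilon}\Big(\sum_tr_t+\epsilon T+\epsilon G\Big).$$

Each halving in step 1 lowers $\ln\sum_iW_i$ by at least half the amount it adds to $\sum_im_i$. The total decrease is thus at least $(m-1)/2$. Each $m_i$ stays below 2, so each $W_i$ loses a factor of at most $2k$ through halving. The final value of $\ln\sum_iW_i$ is therefore at least $\eta G-\ln(2k)$. Its initial value is $\ln k$. Rearranging,
$$\sum_tr_t\ge(1-2\epsilon)G+\frac m{4\eta}-4\epsilon T.\tag{A.7}$$

*The feasible mixture.* In round $t$, let $A_i=P_i(g_t)/x(g_t)$. By (4.1), $\alpha=1/\sum_iw_i^*A_i$ is at most 1. The variable $Y=\alpha w^*_Ir_t/w_I$ is nonnegative and has conditional mean 1. Since $\alpha w_i^*A_i\le1$, its conditional second moment is at most $\sum_iw_i^*/(pw_i)$. For $\gamma=2p\epsilon/k$, the bound $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives
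$$\mathbb E\big[e^{\gamma(1-Y)}\mid\text{past}\big]\le\exp\Big(\gamma\,\frac\epsilon k\sum_i\frac{w_i^*}{w_i}\Big).$$

So $\exp\big(\gamma\sum_t(1-\sum_iw_i^*\hat r_{t,i})\big)$ is a supermartingale. With probability at least $1-\delta/4$, we get $G\ge\tau-L/\gamma\ge\tau-\epsilon T$. Together with (A.6), (A.7) and $k\le\epsilon T$, this yields
$$\sum_tr_t\ge(1-8\epsilon)T.\tag{A.8}$$

*From the chosen groups to all groups.* Apply Lemma 1 to $\mathcal G$. With $\zeta_i(g)=(\sqrt{\hat P_i(g)}-\sqrt{P_i(g)})^2$, it gives $\sum_iw_i\zeta_i(g)/\theta_i\le H/\lambda$ in every round. By (A.2),
$$P_i(g)-\frac{2\zeta_i(g)}{\theta_i}\le(1+\theta_i)\hat P_i(g)\le(1+3\theta_i)P_i(g)+\frac{4\zeta_i(g)}{\theta_i}.$$
The assumption on $T$ gives $6H/(\lambda p)\le\epsilon$. By the choice of $g_t$, every $g$ satisfies
$$\mathbb E[r_t\mid\text{past}]=\frac{P_w(g_t)}{x(g_t)}\le\sum_iw_i(1+3\theta_i)\frac{P_i(g)}{x(g)}+2\epsilon.\tag{A.9}$$

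We now use the martingale form of the multiplicative Chernoff bound. For adapted variables in $[0,a]$, their sum is at most $1+\epsilon$ times the sum of their conditional means, plus $CaL/\epsilon$, except with probability $e^{-L}$. The same holds with the two sums exchanged.

Apply the first form to $r_t$, with $a=1/p$. Apply the second to the increase of each $U_i$ in step 5, with $a=4$. That increase has conditional mean $w_i(1+3\theta_i)$, and its total is at most 4 more than the final count $\nu_i$. Summing (A.9) and using (A.8),
$$(1-C\epsilon)T\le\sum_i\nu_i\frac{P_i(g)}{x(g)}+\frac{CkL}{p\epsilon}.$$

Finally, Lemma 1 and (A.2) give $\sum_i\nu_iP_i(g)\le(1+\epsilon)N(g)+2H/\epsilon$. Both $kL/(p\epsilon)$ and $H/(p\epsilon)$ are at most $\epsilon T$. So $N(g)\ge(1-C\epsilon)Tx(g)$ for all $g$. The failure probabilities total at most $\delta/4+\delta/8+(k+1)e^{-L}\le\delta$. ∎

*Proof of Corollary 4.* Attach an independent fair coin to each record. For each set $A$ that is a group or the complement of a group, form $A'=A\cup\{\text{heads}\}$. Give it the minimum share $(1+x(A))/2$, where the complement of $g$ has target $1-x(g)$. The new class has VC dimension at most $Cd$ and satisfies (4.1) with $p=1/2$. Apply Theorem 3 with accuracy $c\epsilon$ and confidence parameter $\delta/2$.

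Let $w$ be the final source frequencies. By Lemma 1, with $Cd$ in place of $d$, the empirical shares of all the sets $A$ and $A'$ are within $2\sqrt{H/T}\le c\epsilon$ of their measures under $P_w$. Since $P_w(A')=(1+P_w(A))/2$, we get $N(A)/T\ge x(A)-\epsilon$. Applying this to each group and its complement completes the proof. ∎
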